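# One Givens Rotation per Partial Correlation: Shortest Rotation Sequences for Learning Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint based learning of a Gaussian network on $m$ variables draws on $N=\binom m2 2^{m-2}$ partial correlations. When two adjacent columns of a QR decomposition are swapped, the cosine of the Givens rotation that restores triangular form is, up to a known sign, one of these correlations. Alipourfard and Gao found a shortest sequence of swaps that solves all regression models. We ask for a shortest sequence whose cosines include all partial correlations. We show that $N+O(m\sqrt{\log m}\,2^m)$ rotations suffice, so almost every rotation can produce a new correlation. For even $m$, at least $N+m2^{m-3}-m/2$ rotations are necessary, so in that case the error term is optimal up to a factor $O(\sqrt{\log m})$. If correlations may instead be read from the rows of the triangular factor, we show that the minimum number of rotations is $m2^{m-2}+O(\sqrt m\,2^m)$. The same count holds for bringing every child and parent-set pair to the diagonal.

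## 1 Introduction

A Bayesian network describes the conditional independences of a set of variables by a directed graph. Score based methods learn a Gaussian network from the regressions of each variable on its possible parent sets. Constraint based methods test whether the partial correlation $\rho_{ij\mid K}$ of two variables $i,j$, given a set $K$ of other variables, vanishes [1].

Alipourfard and Gao [2] solve all the regressions by updating a single QR decomposition (QRD). Each update swaps two adjacent columns and applies one Givens rotation. They need $2^m-m-1$ updates, which is optimal in their model. The rotation angles are discarded, although each of them gives a partial correlation. This suggests a question: how long must a sequence of updates be if its angles are to give all partial correlations?

There are

$$N(m)=\binom m2 2^{m-2}$$

partial correlations, so at least $N(m)$ rotations are needed. The difficulty is that $\rho_{ij\mid K}$ can be produced only when $i$ and $j$ stand side by side directly after $K$. The swaps that bring them there must almost all produce new correlations too.

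In this paper we show that the counting bound is attained with relative error $O(\sqrt{\log m}/m)$. For even $m$, a relative error of order $1/m$ is unavoidable. We also determine the asymptotic minimum when correlations are read from whole rows of the triangular factor.

### 1.1 Previous Work

The algorithms of Clarke [3], Smith and Bremner [4], and Alipourfard and Gao [2] make every set of variables a prefix of the column ordering. They visit all *vertices* of a hypercube. Our two problems concern its *squares* and its *edges*.

The idea of obtaining partial correlations from the angles of rotations applied to a triangular factor is due to Delosme and Ipsen [5]. Morton et al. [6] label adjacent transpositions by conditional independence statements, and we use the same labels. Teyssier and Koller [7] exploit the fact that a swap changes the predecessor sets of only two variables. To our knowledge, the shortest sequences containing all labels, or all variable and predecessor-set pairs, have not been determined before, even asymptotically.

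The closest combinatorial work is by Hammack and Kainen. They decompose the squares of the $m$-cube into spheres for $m\equiv1,3\pmod 6$ [8], and they extend Euler's theorem, with its evenness condition, to cell complexes [9]. Our boxes are elongated versions of their 3-cube spheres, and our parity bound rests on the same evenness condition. Their results do not require the squares to be traversed by a single sequence of swaps.

We also use Ringel's Hamilton decomposition of cubes whose dimension is a power of two [10]. We repeat the classical product construction because we need a bound on the cost of following its cycles.

### 1.2 Givens Rotations and Partial Correlations

Consider the QRD of a centered data matrix of full column rank, with columns ordered as $\pi_1,\dots,\pi_m$. Let $K=\{\pi_1,\dots,\pi_{k-1}\}$. For $l\ge k$, the residual of $\pi_l$ after regression on $K$ is $\sum_{t=k}^l R_{tl}q_t$, where the $q_t$ are the orthonormal columns of $Q$. Hence $R_{kk}^2$ is the residual sum of squares of $\pi_k$ on $K$. For $l>k$, the sample partial correlation is

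$$
\rho_{\pi_k\pi_l\mid K}=\operatorname{sgn}(R_{kk})\,\frac{R_{kl}}{\sqrt{R_{kl}^2+R_{k+1,l}^2+\dots+R_{ll}^2}}. \tag{1}
$$

After columns $k$ and $k+1$ are swapped, triangular form is restored by a rotation of rows $k$ and $k+1$. In terms of the entries before the swap, its cosine is

$$
\cos\theta=\frac{R_{k,k+1}}{\sqrt{R_{k,k+1}^2+R_{k+1,k+1}^2}}=\operatorname{sgn}(R_{kk})\,\rho_{\pi_k\pi_{k+1}\mid K}. \tag{2}
$$

## 2 Problem Definition

We begin with three variables $x,y,z$. Consider the sequence

$$
xyz\to yxz\to yzx\to zyx\to zxy\to xzy\to xyz. \tag{3}
$$

Its first four swaps form the sequence of [2]. By (2), its six cosines give

$$\rho_{xy},\quad\rho_{xz\mid y},\quad\rho_{yz},\quad\rho_{xy\mid z},\quad\rho_{xz},\quad\rho_{yz\mid x}.$$

Thus every partial correlation occurs exactly once. If we may use (1), the first three swaps already suffice.

For a set $X$, let $Q_X$ be the hypercube whose vertices are the subsets of $X$. The *edge* $(i\mid K)$ joins $K$ to $K\cup\{i\}$. It represents the family with child $i$ and parent set $K$. The *square* $(ij\mid K)$ has bottom $K$ and top $K\cup\{i,j\}$. It represents $\rho_{ij\mid K}$.

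Let $V$ be the set of $m$ variables. An ordering of $V$ *displays* the $m$ edges $(\pi_k\mid\{\pi_1,\dots,\pi_{k-1}\})$. Swapping adjacent variables $i,j$ that are preceded by the set $K$ has *label* $(ij\mid K)$. This swap replaces two displayed edges of that square by the other two, and it changes no other displayed edge.

A *walk* is an initial ordering followed by a sequence of swaps. Its length is the number of swaps. We consider three problems.

1. **Problem I (Cosines).** Every square of $Q_V$ must occur as a label. Let $T(m)$ be the minimum length.
2. **Problem II (Rows).** Every partial correlation must be available from (1) at some time. That is, for every square $(ij\mid K)$, the walk must display $(i\mid K)$ or $(j\mid K)$. Let $P(m)$ be the minimum length.
3. **Problem III (Families).** Every edge must be displayed. Let $F(m)$ be the minimum length.

By symmetry, prescribing the initial ordering changes none of these numbers.

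**Theorem 1.** *For $m\ge2$,*

$$N(m)\le T(m)\le N(m)+O\big(m\sqrt{\log m}\;2^m\big).$$

*If $m$ is even, then $T(m)\ge N(m)+m2^{m-3}-m/2$. For $m=3$ and $m=5$, we have $T(m)=N(m)$.*

**Theorem 2.** *For $m\ge 2$,*

$$(m-2)2^{m-2}-\frac m2\le P(m)\le F(m)\le m2^{m-2}+O\big(\sqrt m\,2^m\big),$$

*and $F(m)\ge m2^{m-2}-m/2$.*

Sections 3 and 4 give the constructions. Section 5 gives the lower bounds and the case $m=5$. We use König's theorem that the edges of a bipartite multigraph of maximum degree at most $s$ can be partitioned into $s$ matchings. We also use Hoeffding's inequality in the following form: at most $2e^{-s^2/(2p)}2^p$ subsets $L$ of a $p$-set satisfy $\big|2|L|-p\big|>s$.

## 3 An Algorithm Using the Cosines

We split the variables into a small set $A$ and a large set $B$. Almost all squares of $Q_B$ are partitioned into short closed walks, called boxes. The variables of $A$ then move back and forth through those of $B$. This motion produces each square with one variable in each set exactly once. It also reaches a starting point of every box, so the boxes can be inserted with no further travel.

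### 3.1 Following a Cycle with a Marker

Let $|A|=n$, and let $*$ be an extra symbol. The *state* of an ordering of $A\cup\{*\}$ is the set of variables to the left of $*$. A swap involving $*$ is a *crossing*, and it moves the state along an edge of $Q_A$. All other swaps are *idle*. A *tour* of a cycle $H$ of $Q_A$ is a closed walk whose crossings take the state once around $H$.

**Lemma 1.** *If $n\ge2$ is a power of two, the edges of $Q_A$ can be partitioned into $n/2$ Hamilton cycles, each having a tour with at most $2\cdot2^n$ idle swaps.*

*Proof.* We prove the bound $c_n2^n$, where $c_2=1/2$ and $c_{2n}=c_n+n2^{-n}$. This suffices because $c_n\le\frac12+\sum_{k\ge2}k2^{-k}=2$. For $n=2$, use

$$ {*}ab\to a{*}b\to ab{*}\to ba{*}\to b{*}a\to {*}ba\to {*}ab .$$

For the induction step, take disjoint $n$-sets $X,Y$ with cycles $H_h$ and $H'_h$, where $1\le h\le n/2$. The Cartesian products $H_h\,\square\,H'_h$ partition the edges of $Q_{X\cup Y}$. Put $M=2^n$, and identify one such product with $\mathbb Z_M^2$, numbering each cycle in the direction of its tour.

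From $(x,y)$, increase $y$ by one if $x+y\equiv0\pmod M$, and increase $x$ by one otherwise. Each step increases $x+y$ by one, and any $M$ consecutive steps add $(-1,1)$. The orbit therefore closes after exactly $M^2$ steps and is a Hamilton cycle. Exchanging the roles of $x$ and $y$ gives a second Hamilton cycle, which consists of the remaining edges. By symmetry it is enough to construct a tour of the first.

Take the tour on $Y$, and replace its marker by a contiguous block holding $X\cup\{*\}$. For an $x$-step, advance the tour on $X$, inside the block, through its next crossing. For a $y$-step, advance the tour on $Y$ through its next crossing. The variable that crosses must pass the whole block, which costs $n$ additional idle swaps.

There are $M$ steps in $y$ and $M(M-1)$ steps in $x$. After completing any final idle swaps, we have run the tour on $Y$ once and the tour on $X$ exactly $M-1$ times. The walk is therefore closed, and its number of idle swaps is at most

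$$(M-1)c_nM+c_nM+nM=c_{2n}M^2. \qquad\blacksquare$$

### 3.2 Replacing the Marker by a Path

Let $V=A\cup B$ be a partition with $|B|=r$. A *rising path* $C$ in $Q_B$ is a sequence $L_0\subset L_1\subset\dots\subset L_\ell$ in which each step adds one variable. Its *word* lists the added variables in order. Its *ends* are $L_0$ and $L_\ell$, and its length is $|C|=\ell$.

Let $H$ be a cycle from Lemma 1. Put $L_0$ at the far left and $B\setminus L_\ell$ at the far right. Between them, run the tour of $H$ with the marker replaced by the word of $C$. We call this walk the *pass* $(H,C)$. Each crossing becomes $|C|$ swaps, and the following properties are immediate.

- **(P1)** The crossings produce, once each, the labels $(ab\mid K\cup L)$ with $(a\mid K)$ an edge of $H$ and $(b\mid L)$ an edge of $C$.
- **(P2)** For every $K\subseteq A$, some ordering of the pass begins with the set $K\cup L_0$, followed by the word of $C$.
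- **(P3)** The pass displays $(a\mid K\cup L)$ for every edge $(a\mid K)$ of $H$ and every vertex $L$ of $C$. This also holds when $|C|=0$.

Any ordering can be reached from any other in fewer than $m^2$ swaps. Consequently, if $m^2\le2^n$, the cost of reaching and running a pass is at most

$$2^n\big(|C|+3\big). \tag{4}$$

The next lemma keeps the number of passes small, even when they must contain prescribed paths.

**Lemma 2.** *Given edge-disjoint rising paths of positive length in $Q_B$, the edges of $Q_B$ can be partitioned into at most $\frac12\sqrt r\,2^r$ rising paths so that each given path is a subpath of one of them.*

*Proof.* Start with the given paths and all remaining single edges. Whenever one path finishes where another starts, concatenate them. When this is no longer possible, the number of paths starting at $L$ is the positive part of the difference between its upward and downward degrees, namely $\max(0,r-2|L|)$. By symmetry and the Cauchy–Schwarz inequality, the number of paths is

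$$\frac12\sum_{L\subseteq B}\big|r-2|L|\big|\le\frac12\sqrt r\,2^r. \qquad\blacksquare$$

### 3.3 Boxes

A *box* is a rising path, called its *spine*, whose word is cut into three nonempty words $u,v,w$. Let $L$ be the bottom of the spine. From any ordering that begins with the set $L$ followed by $uvw$, we can imitate (3):

$$uvw\to vuw\to vwu\to wvu\to wuv\to uwv\to uvw. \tag{5}$$

Each arrow exchanges two neighboring words by swapping each letter of one with each letter of the other once. The walk (5) is closed.

The letters $u_\alpha$ and $v_\beta$ are swapped twice, with labels

$$\big(u_\alpha v_\beta\mid L\cup\{u_1,\dots,u_{\alpha-1}\}\cup\{v_1,\dots,v_{\beta-1}\}\cup Z\big), \tag{6}$$

where $Z$ is once empty and once the set of letters of $w$. The same holds for the other two pairs of words. We call these labels the *squares of the box*. Each occurs once in (5).

In (6), two words contribute an edge, while the third contributes one of its ends. To fit boxes together, we therefore need paths whose ends are evenly distributed.

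**Lemma 3.** *Let $|X|=p$, let $1\le s\le p$ with $s\equiv p\pmod2$, and put $\delta=2e^{-s^2/(2p)}$. There are edge-disjoint rising paths of positive length in $Q_X$, each assigned a class in $\mathbb Z_s$, such that:*

1. *no vertex is an end of two paths of the same class;*
2. *at most $p^2\delta2^p$ edges lie on no path;*
3. *all but at most $(p+1)\delta2^p$ vertices are ends of a path of every class.*

*Proof.* Partition $X$ into $D_0$ and $D_1$, of sizes $(p-s)/2$ and $(p+s)/2$. An edge $(i\mid K)$ has type 0 or 1 according as $i\in D_0$ or $i\in D_1$. Call a vertex $L$ *central* if $|D_0|\le|L|\le|D_1|$. By Hoeffding's inequality, at most $\delta2^p$ vertices are not central.

At a central vertex $L$ we have

$$|L\cap D_0|\le|D_1\setminus L|\qquad\text{and}\qquad |D_0\setminus L|\le|L\cap D_1|.$$

We can therefore link each downward edge of type 0 at $L$ to its own upward edge of type 1, and each upward edge of type 0 to its own downward edge of type 1. Exactly $s$ edges at $L$ remain unlinked, and all have type 1. Make no links at the other vertices.

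Following the links partitions the edges into rising paths along which the types alternate. Every central vertex is an end of exactly $s$ paths. Discard the paths having a noncentral end. There are at most $p\delta2^p$ of these. Each has at most $p$ edges, which proves 2.

A remaining path starts and finishes with an edge of type 1, so it has odd length. Replace each remaining path by one edge joining its ends. The resulting multigraph is bipartite by the parity of $|L|$, and it has maximum degree at most $s$. König's theorem gives classes satisfying 1.

A vertex misses a class only if it is noncentral or is the central end of a discarded path. Each discarded path has at most one central end, which proves 3. $\blacksquare$

**Lemma 4.** *There is an absolute constant $c$ such that, for $r\ge2$, the cube $Q_B$ has a collection of boxes, colored with at most $c\sqrt{r\log r}$ colors, with the following properties:*

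1. *no square belongs to two boxes;*
2. *at most $43r2^r$ squares belong to no box;*
3. *boxes of the same color have edge-disjoint spines.*

*Proof.* Start with the single group $B$. Repeatedly split each group of size $g\ge200$ into three groups whose sizes have the parity of $g$ and differ from $g/3$ by at most 2. Assign a square $(ij\mid K)$ to the smallest group containing both $i$ and $j$.

*Construction.* Consider a group $G$ of size $g$ that is split into $X_1,X_2,X_3$. Let $s$ be the least integer with $s\ge\sqrt{3g\ln g}$ and $s\equiv g\pmod 2$. Since $g\ge200$, each part has size between $s$ and $g/2$. Apply Lemma 3 with this $s$ to each part. In all three applications, $\delta\le2g^{-3}$.

Choose paths $C_1,C_2,C_3$, one from each part, whose classes sum to zero in $\mathbb Z_s$. Choose also a set $J\subseteq B\setminus G$. For every such choice we form a box. Its three words are those of $C_1,C_2,C_3$, and its bottom is the union of $J$ and their three bottoms. All squares of this box are assigned to $G$.

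*Properties 1 and 2.* A square with $i\in X_1$ and $j\in X_2$ is specified by an edge $e_1$ of $Q_{X_1}$, an edge $e_2$ of $Q_{X_2}$, a vertex $L_3$ of $Q_{X_3}$, and a set $J\subseteq B\setminus G$. By (6), it belongs to a box with this $J$ exactly when $e_1\in C_1$, $e_2\in C_2$, and $L_3$ is an end of $C_3$.

The two edges determine $C_1$ and $C_2$. These determine the class of $C_3$, and then $L_3$ determines $C_3$. So the square lies in at most one box. The other two pairs of parts are symmetric, which proves 1.

The square lies in no box only if $e_1$ is on no path, $e_2$ is on no path, or $L_3$ misses a class. By Lemma 3, each possibility accounts for at most $g^3\cdot 2g^{-3}\cdot2^r=2\cdot2^r$ squares. Over the three pairs of parts, at most $18\cdot2^r$ squares assigned to $G$ are missed.

Fewer than $r$ groups are split. The unsplit groups contain fewer than $100r$ pairs of variables in total, so at most $25r2^r$ squares are assigned to them. This proves 2.

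*Property 3.* A triple in $\mathbb Z_s^3$ with sum zero agrees in some coordinate with at most $3(s-1)$ other such triples. Color these triples greedily with $3s$ colors so that triples of one color differ in every coordinate. Give each box of $G$ the color of its triple of classes.

Suppose we know the color of a box of $G$ and one edge $(i\mid K)$ of its spine, say with $i\in X_1$. This edge determines $C_1$. The color then determines the other two classes. The sets $K\cap X_2$ and $K\cap X_3$ are ends of $C_2$ and $C_3$, so they determine these paths. Finally, $J=K\setminus G$. The cases $i\in X_2$ and $i\in X_3$ are the same. Thus boxes of $G$ with the same color have edge-disjoint spines.

Groups at the same depth of the splitting are disjoint. Their spines share no edge, so they may use a common palette. We use separate palettes for different depths. A group at depth $d$ has size at most $r3^{-d}+3$, and hence at most $2r3^{-d}$ if it is split. Depth $d$ therefore needs $O(3^{-d/2}\sqrt{r\log r})$ colors. Summing over $d$ proves the bound on the number of colors. $\blacksquare$

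### 3.4 The Algorithm and Its Length

Let $n$ be the least power of two with $n\ge2c\sqrt{m\log m}$. Choose a constant $m_0$ such that $n\le m/2$ and $m^2\le2^n$ for all $m\ge m_0$. In the algorithm below, consecutive walks are joined by fewer than $m^2$ swaps.

> **Algorithm 1: AllCosines$(V)$**
>
> 1. If $m<m_0$, return any walk containing all labels.
> 2. Partition $V$ into $A$ and $B$, with $|A|=n$ and $|B|=r$. Take the cycles $H_1,\dots,H_{n/2}$ of Lemma 1 and the boxes of Lemma 4, with colors in $\{1,\dots,n/2\}$.
> 3. For each $h$, apply Lemma 2 to the spines of color $h$. Run the pass $(H_h,C)$ for every path $C$ of the resulting partition.
> 4. During that pass, once for each $K\subseteq A$, stop at an ordering given by (P2). Insert the walk (5) for every box of color $h$ whose spine is a subpath of $C$.
> 5. For each square $(bb'\mid L)$ of $Q_B$ in no box, run the pass $(H_1,C)$, where $C$ has bottom $L$ and word $bb'$. Once for each $K\subseteq A$, stop as in (P2) and swap $b,b'$ twice.
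> 6. For each $L\subseteq B$, put $L$ at the far left and $B\setminus L$ at the far right, and run AllCosines$(A)$ between them.

The insertions in step 4 are legal. If the spine has bottom $L$, the ordering from (P2) begins with the set $K\cup L$, followed by the word of the spine. The inserted walk is closed, so the pass can resume afterwards. Its labels are the squares of the box with $K$ added to their conditioning sets.

We now account for the three kinds of squares of $Q_V$.

- **One variable in $A$ and one in $B$.** By (P1), the crossings in step 3 produce each such square exactly once. By (4) and Lemma 2, the other swaps of step 3 number at most
$$\frac n2\cdot\frac12\sqrt r\,2^r\cdot3\cdot2^n\le\frac34 n\sqrt m\,2^m.$$
- **Both variables in $B$.** Step 4 produces those coming from boxes exactly once, and it uses no other swaps. Step 5 produces the rest with at most $43r2^r\cdot7\cdot2^n\le301m2^m$ swaps.
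- **Both variables in $A$.** Step 6 produces all of these. Joining its $2^r$ recursive walks costs at most $m^22^r\le2^m$ swaps.

Thus Algorithm 1 solves Problem I. If we write its length as $N(m)+\varepsilon(m)2^m$, then

$$\varepsilon(m)\le\varepsilon(n)+\tfrac34n\sqrt m+301m+1=\varepsilon(n)+O\big(m\sqrt{\log m}\big).$$

Since $n\le m/2$, induction gives $\varepsilon(m)=O(m\sqrt{\log m})$. This is the upper bound of Theorem 1.

## 4 An Algorithm Using the Rows

A solution of Problem III also solves Problem II, so $P(m)\le F(m)$. We construct a walk that displays all edges, this time with $A$ and $B$ of nearly equal size. We may assume that $m$ is large.

Let $t$ be the least power of two with $2^t\ge m^2$, so $t=O(\log m)$. Let $n$ be the largest multiple of $t$ not exceeding $m/2$, and put $r=m-n$. Then $0\le r-n<2t$. Divide an $n$-set $A\subset V$ into blocks of size $t$, and let $B=V\setminus A$.

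Applying Lemma 1 to every block gives cycles $H_1,\dots,H_{n/2}$ in total. Let $\widehat H_h$ consist of the edges of $H_h$ with all possible subsets of the other blocks added to their parent sets. The sets $\widehat H_h$ partition the edges of $Q_A$.

An *extended pass* $(H_h,C)$ runs the pass $(H_h,C)$ once for each way of placing the $n-t$ variables of the other blocks at the far left or far right. By (4), it costs at most $2^n(|C|+3)$ swaps. By (P2) and (P3), it displays

- $(b\mid K\cup L)$ for every $K\subseteq A$ and every edge $(b\mid L)$ of $C$;
- $(a\mid K\cup L)$ for every $(a\mid K)\in\widehat H_h$ and every vertex $L$ of $C$.

It is therefore enough that the paths used with each $H_h$ cover the vertices of $Q_B$, and that all the paths together cover its edges.

The graph between levels $l$ and $l+1$ of $Q_B$ is bipartite, with degrees $r-l$ and $l+1$ on its two sides. By König's theorem it splits into $\max(r-l,l+1)>n/2$ matchings. Each matching covers the side of larger degree, so it has $\min\{\binom rl,\binom r{l+1}\}$ edges.

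Put $W=\binom r{\lfloor r/2\rfloor}$. For $h\le n/2$, take the $h$-th matching between every two consecutive levels. Their union is a set of disjoint rising paths with

$$\sum_{l=0}^{r-1}\min\Big\{\binom rl,\binom r{l+1}\Big\}=2^r-W$$

edges. Counting isolated vertices as paths of length zero, it partitions the vertices of $Q_B$ into $W$ paths.

> **Algorithm 2: AllFamilies$(V)$**
>
> 1. For each $h\le n/2$, run the extended pass $(H_h,C)$ for each of the $W$ paths $C$ of the $h$-th partition.
> 2. For each edge of $Q_B$ on none of these paths, run the extended pass $(H_1,C)$, where $C$ is that single edge.

This walk displays every edge of $Q_V$. Step 2 uses

$$r2^{r-1}-\frac n2(2^r-W)=(r-n)2^{r-1}+\frac n2W$$

paths. Since $W=O(2^r/\sqrt r)$, the two steps together use at most $nW+t2^r=O(\sqrt m\,2^r)$ paths. Their lengths sum to $r2^{r-1}$. Hence

$$F(m)\le2^n\big(r2^{r-1}+O(\sqrt m\,2^r)\big)=m2^{m-2}+O(\sqrt m\,2^m),$$

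where we used $r\le m/2+t$. This is the upper bound of Theorem 2.

## 5 Optimality of the Algorithms

### 5.1 Rows and Families

The initial ordering displays $m$ edges, and each swap displays at most two new ones. The cube has $m2^{m-1}$ edges, so $F(m)\ge m2^{m-2}-m/2$.

In Problem II, for each proper subset $K$ of $V$, at most one edge $(i\mid K)$ can remain undisplayed. Indeed, if $(i\mid K)$ and $(j\mid K)$ are both missed, then $\rho_{ij\mid K}$ is never available. Therefore

$$m+2P(m)\ge m2^{m-1}-(2^m-1).$$

This completes the proof of Theorem 2.

### 5.2 Cosines

Each swap has one label, so $T(m)\ge N(m)$. Now let $m$ be even, and take a solution of Problem I of length $T$.

An edge changes between displayed and undisplayed exactly at the swaps whose labels contain it. Call an edge *ordinary* if it is displayed in neither the first nor the last ordering. At least $m2^{m-1}-2m$ edges are ordinary. Each lies in an even number of labels, counted with multiplicity.

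Remove one occurrence of every square from the list of labels. Every edge lies in $m-1$ squares, which is odd. So every ordinary edge lies in an odd number of the remaining $T-N(m)$ labels, and in particular in at least one. A square has four edges, whence

$$T-N(m)\ge\frac{m2^{m-1}-2m}{4}=m2^{m-3}-\frac m2 .$$

For odd $m$ this obstruction disappears. The walk (3) shows that $T(3)=6=N(3)$. For $m=5$, name the variables by $\mathbb Z_5$, start from the ordering $04123$, and apply the swaps in Table 1.

**Table 1.** Sixteen swaps for five variables. The last column is a translate of the label modulo 5.

| Position swapped | New ordering | Label | Translate |
|:-:|:-:|:-:|:-:|
| 2 | 01423 | $(14\mid 0)$ | $(14\mid 0)$ |
| 3 | 01243 | $(24\mid 01)$ | $(24\mid 01)$ |
| 2 | 02143 | $(12\mid 0)$ | $(12\mid 0)$ |
| 1 | 20143 | $(02\mid\emptyset)$ | $(02\mid\emptyset)$ |
| 3 | 20413 | $(14\mid 02)$ | $(14\mid 02)$ |
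| 2 | 24013 | $(04\mid 2)$ | $(23\mid 0)$ |
| 3 | 24103 | $(01\mid 24)$ | $(34\mid 02)$ |
| 2 | 21403 | $(14\mid 2)$ | $(24\mid 0)$ |
| 3 | 21043 | $(04\mid 12)$ | $(34\mid 01)$ |
| 2 | 20143 | $(01\mid 2)$ | $(34\mid 0)$ |
| 4 | 20134 | $(34\mid 012)$ | $(34\mid 012)$ |
| 3 | 20314 | $(13\mid 02)$ | $(13\mid 02)$ |
| 2 | 23014 | $(03\mid 2)$ | $(13\mid 0)$ |
| 1 | 32014 | $(23\mid\emptyset)$ | $(01\mid\emptyset)$ |
| 4 | 32041 | $(14\mid 023)$ | $(14\mid 023)$ |
| 3 | 32401 | $(04\mid 23)$ | $(23\mid 01)$ |

The 80 squares form 16 translation orbits of size five. The last column shows that the 16 labels lie in different orbits. The final ordering is the initial one translated by 3. Running this list of positions five times therefore produces every square exactly once, and $T(5)=80=N(5)$. This completes the proof of Theorem 1.

## 6 Algorithmic Complexity Analysis

Table 2 compares the three problems with the regression problem of [2].

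**Table 2.** Minimum numbers of Givens rotations. The results of this paper are in bold.

| Task | Rotations |
|---|---|
| All regressions on prefixes [2] | $2^m-m-1$ |
| **All families on the diagonal** | $m2^{m-2}\,\big(1+O(m^{-1/2})\big)$ |
| **All partial correlations from rows** | $m2^{m-2}\,\big(1+O(m^{-1/2})\big)$ |
| **All partial correlations as cosines** | $m(m-1)2^{m-3}\,\big(1+O(\sqrt{\log m}/m)\big)$ |

To evaluate (1), keep a table of the sums $\tau_{kl}=\sum_{j\ge k}R_{jl}^2$. A swap at position $k$ exchanges two columns of this table and otherwise changes only row $k+1$. That row is recomputed from $\tau_{k+1,l}=R_{k+1,l}^2+\tau_{k+2,l}$. The rotation, this update, and the reading of the two new rows take $O(m)$ operations.

Given the initial QRD and the sequence of swaps, which does not depend on the data, Algorithm 2 therefore uses $O(m^22^m)$ operations. This is a constant number per partial correlation, and only $O(m^2)$ numbers are kept in working storage. Sweeping the covariance matrix through all subsets [11] achieves the same order of arithmetic, so the new results here are the rotation counts.

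Algorithm 1 spends $O(m)$ operations per correlation, and its threshold $m_0$ is large. It determines the asymptotic value of $T(m)$ and is not intended as a faster numerical method.

## 7 Conclusion

We asked how many column swaps and Givens rotations are needed to obtain all partial correlations from one evolving QRD. When the correlations are the cosines of the rotations, the answer is asymptotically one rotation per correlation. For even $m$, the excess over this count lies between $m2^{m-3}-m/2$ and $O(m\sqrt{\log m}\,2^m)$. When the correlations are read from rows, the answer is asymptotically $m2^{m-2}$.

We have not determined the exact minima in general. In particular, $T(m)=N(m)$ holds for $m=3$ and $m=5$ and fails for every even $m\ge4$. Whether it holds for every odd $m$ remains open.
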